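# DESIGNING DUAL PATH TREES WITH ONE SPANNING TREE AND ONE SHORTEST PATH

Claude

*Autonomous unpublished manuscript*

A network that serves many customers often has to protect the connection between two of them against the failure of any single edge. Balakrishnan, Magnanti, and Mirchandani (1998) proved that, for triangular costs, weighted matroid intersection finds a cheapest such network in polynomial time. We give an elementary proof of polynomial solvability that uses neither matroids nor the triangle inequality. For any nonnegative costs on an undirected graph, the optimal value equals the cost of a minimum spanning tree plus the length of one shortest path in an auxiliary graph. The path lists the edges to add to the tree and the edges to remove. We also recover the original matroid formulation for triangular costs. Finally, we give short derivations of the same authors' heuristic bounds for two-tier problems with full back-up and, for triangular proportional costs and two primary nodes, with partial back-up.

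---

Telecommunication networks built at minimum cost tend to be trees, and every edge of a tree is a single point of failure. The most modest remedy is to give one critical pair of customers a second route. Balakrishnan, Magnanti, and Mirchandani (1998), henceforth BMM, call the resulting model the dual path tree (DPT) problem and use it as the base of their two-tier network designs. Their central exact result, Theorem 4 of their paper, says that a weighted matroid intersection algorithm solves the DPT problem in polynomial time when costs satisfy the triangle inequality.

Their proof has three parts. A case analysis removes the intersections of the two routes one at a time. A textbook exercise supplies two matroids. The weighted matroid intersection algorithm of Edmonds (1979), which carries most of the difficulty, then performs the optimization. BMM note that this algorithm is hard to implement and suggest that it might simplify for the DPT problem.

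The closest later work we know is by Arkin and Hassin (2008). They use a *k-path tree matroid* to solve problems in which one pair of nodes has an arbitrary connectivity requirement and all other pairs have requirement one. We have not had access to their full text, and we claim no priority for polynomial solvability with nontriangular costs. Another line of research permits many critical nodes but restricts the graph to be series-parallel (Raghavan 2004, Didi Biha et al. 2008). Kerivin and Mahjoub (2005) survey the field.

This paper replaces all three parts of the BMM proof with two short propositions about one fixed minimum spanning tree. We borrow two ideas from matroid intersection algorithms: recording exchanges in an auxiliary graph, and choosing a shortest path that has no shortcuts (Lawler 1975, Brezovec et al. 1986, Schrijver 2003, Chapter 41). We use no theorem from that theory. The main device is to treat each *node* of the network as if it were a tree edge of cost zero. The auxiliary graph is then undirected, and its lengths are distances on the real line. A single shortest path suffices, so there is no sequence of augmentations to analyze and no negative cycle to exclude.

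Section 1 states the problem and defines the auxiliary graph. Section 2.1 proves the main theorem. The remaining material is not needed for that proof: Section 2.2 recovers the matroid form of the BMM theorem, and Section 3 rederives their two-tier bounds (their Theorems 9 and 11) without calculus.

## 1. THE DUAL PATH TREE PROBLEM

Let $G=(N,E)$ be a connected undirected graph with $n$ nodes, $m$ edges, and no loops. Parallel edges are allowed, so the model also covers edge duplication. Each edge $e$ has a cost $a(e)\ge 0$. We identify an edge set $H$ with the spanning subgraph $(N,H)$ and write $a(H)$ for its cost.

### 1.1. Problem Formulation

**Dual Path Tree (DPT) Problem.** Given two critical nodes 1 and 2, call $H\subseteq E$ *feasible* if it is connected and contains two edge-disjoint 1-to-2 paths. Find a feasible set of minimum cost.

By Menger's theorem, a connected set $H$ is feasible exactly when no single edge of $H$ separates node 1 from node 2.

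Fix a minimum spanning tree $T$. For a nontree edge $e$, let $C_e$ be the unique cycle in $T+e$. All cycles in this paper are simple. We use two standard facts.

**(F1)** *No edge of $C_e$ costs more than $e$.* Otherwise, exchanging that edge for $e$ would give a cheaper tree.

**(F2)** *Every cycle $C$ is the sum modulo 2 of the cycles $C_e$ with $e\in C\setminus T$.* Indeed, adding these cycles to $C$ leaves a subset of $T$ with all degrees even, and such a subset is empty.

### 1.2. An Auxiliary Shortest Path Problem

An *item* is a node or an edge of $T$. Set $a(v)=0$ for every node $v$.

The *exchange graph* $\Gamma$ is an undirected bipartite graph with the items on one side and the nontree edges on the other. A *link* joins item $x$ to nontree edge $e$ whenever $x$ lies on $C_e$. Its length is

$$\tfrac12\,|a(e)-a(x)| \;=\; \tfrac12\,\bigl(a(e)-a(x)\bigr), \tag{1.1}$$

where the equality follows from (F1) and $a\ge0$.

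For a walk $W=(x_0,e_1,x_1,\dots,e_k,x_k)$ between two items of $\Gamma$, define its *net cost* as

$$w(W)=\sum_{i=1}^{k}\bigl(a(e_i)-a(x_i)\bigr). \tag{1.2}$$

If $x_0=1$ and $x_k=2$, both ends have cost zero, and summing (1.1) shows that the length of $W$ equals $w(W)$.

## 2. SOLUTION METHOD AND ANALYSIS FOR THE SINGLE-TIER MODEL

### 2.1. Dual Path Trees for Graphs with Nonnegative Costs

**Tree Exchange Algorithm.**

*Step 1.* Find a minimum spanning tree $T$ and construct $\Gamma$.

*Step 2.* Among the shortest 1-to-2 paths in $\Gamma$, find one with the fewest links, say $W=(x_0,e_1,x_1,\dots,e_k,x_k)$. If there is no 1-to-2 path, report that the problem is infeasible.

*Step 3.* Add $e_1,\dots,e_k$ to $T$, and delete every $x_i$ that is an edge. Return the resulting set $H_W$.

By (1.2), $a(H_W)=a(T)+w(W)$. We show first that no feasible set is cheaper, and then that $H_W$ is feasible.

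**Proposition 1.** *If $H$ is feasible, then $\Gamma$ contains a 1-to-2 path of length at most $a(H)-a(T)$.*

**Proof.** A *bridge* is an edge that lies on no cycle. The *core* of a connected set $H$ is the component containing node 2 after all bridges of $H$ are deleted. The core of a feasible set contains node 1, and link lengths are nonnegative. It therefore suffices to prove the following statement, which we do by induction on $|H\setminus T|$.

> If $H$ is connected and item $x$ lies in its core, then $\Gamma$ contains a walk from $x$ to 2 with net cost at most $a(H)-a(T)$.

If $x=2$, the walk with no links works, because $a(H)\ge a(T)$. This covers the case $H=T$. If $x\ne2$, then $x$ lies on a cycle in the core. By (F2), that cycle has a nontree edge $e=\{u,v\}$ with $x$ on $C_e$. The set $H-e$ is connected; let $K$ be its core. We now choose an item $y$ on $C_e$ and a connected set $H'$ whose core contains $y$.

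*Case 1. $C_e$ contains a node of $K$.* Let $y$ be that node, and let $H'=H-e$.

*Case 2. $C_e$ contains no node of $K$.* Delete the nodes of $K$ from $H-e$, and call the remaining components *branches*. Exactly one edge of $H-e$ joins each branch to $K$, since two such edges would lie on a cycle and so belong to $K$. The nodes $u$ and $v$ lie in different branches, since otherwise the edge joining their branch to $K$ would be a bridge of $H$ separating $e$ from node 2. Hence the tree path $C_e-e$ has an edge $y$ whose ends lie in different branches. Let $H'=H-e+y$. In $H'$, edge $y$ lies on a cycle that meets $K$, so $y$ belongs to the core of $H'$.

In both cases $H'$ has one fewer nontree edge than $H$, and $a(H')=a(H)-a(e)+a(y)$. Induction gives a walk from $y$ to 2 with net cost at most $a(H')-a(T)$. Placing $x,e$ in front of this walk adds $a(e)-a(y)$ to its net cost, for a total of at most $a(H)-a(T)$. □

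A *chord* of a path in $\Gamma$ is a link joining two nonconsecutive vertices of the path. The path chosen in Step 2 has no chord. Indeed, by (1.1) and the triangle inequality for real numbers, a chord is no longer than the subpath it spans, and it uses fewer links.

**Proposition 2.** *If $W=(x_0,e_1,\dots,e_k,x_k)$ is a chordless 1-to-2 path in $\Gamma$, then $H_W$ is feasible.*

**Proof.** Write $C_i$ for $C_{e_i}$. Since $W$ has no chord,

$$x_j \text{ lies on } C_i \quad\text{if and only if}\quad j\in\{i-1,\,i\}. \tag{2.1}$$

If $x_i$ is an edge, the path $C_i-x_i$ joins its ends and uses no deleted edge except possibly $x_{i-1}$. By induction on $i$, the ends of every deleted edge are connected in $H_W$. Thus $H_W$ is connected.

Now let $x_p$ and $x_q$, with $p<q$, be nodes such that every $x_i$ with $p<i<q$ is an edge. Let $S$ be the sum modulo 2 of $C_{p+1},\dots,C_q$. By (2.1), each deleted edge lies on two of these cycles or on none, so $S\subseteq H_W$.

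The set $S$ contains $e_q$ and has all degrees even, so it contains a cycle $S'$. By (F2), $S'$ is the sum of a nonempty subfamily of $C_{p+1},\dots,C_q$. For $p<i<q$ we have $x_i\notin S'$, so this subfamily contains both of $C_i,C_{i+1}$ or neither. It is therefore the whole family, and $S=S'$ is a cycle. Each of $x_p$ and $x_q$ lies on exactly one summand, so $S$ passes through both.

Consequently, any two successive nodes in the sequence $1=x_0,x_1,\dots,x_k=2$ lie on a common cycle of $H_W$. No single edge separates such a pair, and so no single edge separates node 1 from node 2. □

The graph $\Gamma$ has $m+n$ vertices and $O(mn)$ links. Dijkstra's (1959) algorithm with a binary heap, breaking ties by the number of links, performs Step 2 in $O(mn\log m)$ operations. This bound also covers Steps 1 and 3. Together, Propositions 1 and 2 prove the main result.

**Theorem 3.** *For a connected undirected graph with nonnegative edge costs, the DPT problem is feasible if and only if $\Gamma$ contains a 1-to-2 path. In that case its optimal value is*

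$$a(T)+\operatorname{dist}_\Gamma(1,2),$$

*and the Tree Exchange Algorithm finds an optimal solution in $O(mn\log m)$ operations. In particular, the DPT problem with triangular costs is solvable in polynomial time.*

For an example, take the path 1-3-4-2 with cost 2 on each edge, and add edges $\{1,4\}$ and $\{3,2\}$ of cost 3. The tree $T$ is the path, and it costs 6. The shortest path in $\Gamma$ is

$$1,\ \{1,4\},\ \{3,4\},\ \{3,2\},\ 2,$$

of length $3-2+3=4$. Step 3 returns the cycle 1-3-2-4-1, which costs 10.

### 2.2. The Matroid Formulation for Triangular Costs

The BMM theorem also identifies the triangular DPT problem as a matroid intersection problem. For completeness, we prove this directly. Here $G$ is a simple complete graph with $n\ge3$. A *1-tree* is a connected spanning subgraph with $n$ edges, and it has exactly one cycle. The proof uses the usual shortcutting of closed walks (see Rosenkrantz et al. 1977) and the standard device of lifting a graphic matroid by one matrix row (see Zaslavsky 1991 for lift matroids).

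**Proposition 4.** *For nonnegative triangular costs, any feasible set can be converted in polynomial time, at no extra cost, into a 1-tree whose cycle contains nodes 1 and 2. These 1-trees are the common bases of two linear matroids.*

**Proof.** Travel from node 1 to node 2 along one of the two edge-disjoint paths, and return along the other. This closed walk visits at least three nodes. Skipping repeated visits gives a cycle $C$ on the same nodes and of no greater cost. Replace the two paths by $C$. The graph stays connected, so we can keep $C$ and attach the other nodes one at a time using its edges.

For $q\in\{1,2\}$, orient $G$ so that all edges at $q$ leave $q$. Form $A_q$ from the node-edge incidence matrix by replacing the nonzero entries of row $q$ with $1,2,\dots,n-1$. Restrict $A_q$ to a set $H$ of $n$ columns. The rows other than $q$ are independent exactly when $H$ is connected. In that case, their null space is spanned by the signed incidence vector of the unique cycle in $H$. The product of row $q$ with this vector is zero if the cycle avoids $q$, and is a difference of two distinct numbers otherwise. Thus the column bases of $A_q$ are the 1-trees whose cycle contains $q$. □

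Every common base is feasible, so a minimum cost common base solves the DPT problem. Any polynomial weighted matroid intersection algorithm therefore solves it, as BMM state. Theorem 3, followed by the conversion in Proposition 4, finds such a base without the general algorithm.

## 3. HEURISTIC ANALYSIS OF TWO-TIER PROBLEMS

In the two-tier models of BMM, each edge has a secondary cost $a(e)\ge0$ and a primary cost $c(e)\ge a(e)$. A design consists of a feasible DPT set $X$, the *base*, and a subset $Y\subseteq X$ of primary edges, the *overlay*. It costs $c(Y)+a(X\setminus Y)$. Each model imposes its own requirement on $Y$. Costs are *proportional* if $c=ra$ for a constant $r\ge1$.

Consider a feasible instance with optimal value $Z^*$. Let $Z_B(\cdot)$ and $Z_O(\cdot)$ be the optimal values of the base and overlay problems, each taken alone with the indicated costs. The cost of a design is at least $c(Y)$ and equals $a(X)+(c-a)(Y)$. Hence

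$$Z^*\ge Z_O(c)\qquad\text{and}\qquad Z^*\ge Z_B(a)+Z_O(c-a). \tag{3.1}$$

The heuristics, the starting inequalities, and the bounds in Theorems 5 and 7 are those of BMM. We replace their maximization of a ratio in two parameters with a direct estimate.

### 3.1. Full Back-up

In this model, $Y$ must connect a given set of primary nodes, including nodes 1 and 2, and must contain two edge-disjoint 1-to-2 paths. Suppose we can solve the base and overlay problems within factors $\rho_B\ge1$ and $\rho_O\ge1$. The *composite heuristic* returns the cheaper of two designs:

- Solve the base problem with costs $c$, and make all of its edges primary.
- Solve the overlay problem with costs $c$, and add a cheapest set of secondary edges that connects all nodes.

The added secondary edges cost at most $a(T)\le Z_B(a)$. The composite cost $Z$ therefore satisfies

$$Z\le\rho_B Z_B(c)\qquad\text{and}\qquad Z\le\rho_O Z_O(c)+Z_B(a). \tag{3.2}$$

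The second inequality and (3.1) give $Z\le(\rho_O+1)Z^*$.

For proportional costs, put $t=1/r$ and $d=\rho_B+1-\rho_O$. Then (3.1) gives $Z^*\ge(1-t)Z_O(c)+tZ_B(c)$. Applying the second inequality in (3.2) and then the first, we obtain

$$\rho_O Z^*\;\ge\;(1-t)Z+t(\rho_O-1+t)\,Z_B(c)\;\ge\;\frac{t^2-dt+\rho_B}{\rho_B}\,Z. \tag{3.3}$$

The quadratic is at least $\rho_B$ when $d\le0$. It is always at least $\rho_B-d^2/4$, which is positive for $0<d\le2$ because $d\le\rho_B$. This proves Theorem 9 of BMM, who write the denominator below in expanded form.

**Theorem 5.** *For the full back-up model, the composite heuristic satisfies $Z\le(\rho_O+1)Z^*$. If costs are proportional and $d=\rho_B+1-\rho_O$, then*

$$Z\le\frac{4\rho_B\rho_O}{4\rho_B-d^2}\,Z^*\quad\text{if }0<d\le2,\qquad\qquad Z\le\rho_O Z^*\quad\text{if }d\le0.$$

Theorem 3 gives $\rho_B=1$ in polynomial time for all nonnegative costs. If nodes 1 and 2 are the only primary nodes, the overlay problem is a minimum cost flow problem with unit capacities and flow value two, so $\rho_O=1$ as well.

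**Corollary 6.** *For the full back-up model with two primary nodes and nonnegative proportional costs, the composite heuristic with these subroutines runs in polynomial time and satisfies $Z\le\frac43Z^*$.*

Without triangular costs or edge duplication, the polynomial-time guarantee in BMM for this problem is 2.

### 3.2. Partial Back-up

Now let nodes 1 and 2 be the only primary nodes, and require only that $Y$ contain a 1-to-2 path. Assume that $G$ is simple and complete and that costs are triangular and proportional. The composite heuristic returns the cheaper of two designs:

- Make edge $\{1,2\}$ primary, and add a secondary minimum spanning tree of the graph without this edge.
- Solve the base problem, exactly or approximately, and make either of its two edge-disjoint 1-to-2 paths primary.

Let $B=Z_B(a)$, and let $h$ be the secondary cost of edge $\{1,2\}$. Every 1-to-2 path has secondary cost at least $h$. Hence $B\ge2h$, and (3.1) gives $Z^*\ge L$, where $L=B+(r-1)h$.

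A feasible DPT set stays connected when edge $\{1,2\}$ is removed. So the first design costs at most $B+rh=L+h\le\frac32L$.

If the base problem is solved exactly, each of its two paths has secondary cost at most $B-h$. The second design then costs at most

$$B+(r-1)(B-h)=L+(r-1)(B-2h).$$

Thus $Z\le L+g$, where $g=\min\{h,\ (r-1)(B-2h)\}$. The inequality between arithmetic and geometric means gives

$$L=2h+(B-2h)+(r-1)h\;\ge\;2h+2\sqrt{h\,(r-1)(B-2h)}\;\ge\;4g. \tag{3.4}$$

This proves Theorem 11 of BMM.

**Theorem 7.** *For the partial back-up model with two primary nodes and triangular, proportional costs, the composite heuristic satisfies $Z\le\frac32Z^*$ with any base method, and $Z\le\frac54Z^*$ with an exact base method.*

## 4. CONCLUSION

For nonnegative costs, the price of protecting one pair of nodes in a spanning network is a distance in the exchange graph of a minimum spanning tree. The proof has two steps: every feasible design yields a walk that is no longer than its excess cost, and every chordless path yields a feasible design. The resulting algorithm needs only a spanning tree routine and a shortest path routine.

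Our argument is specific to two edge-disjoint paths, because it describes feasibility in terms of bridges. It would be interesting to know whether an equally direct argument handles three or more paths between the critical nodes.
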